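\documentclass{article}

\usepackage{microtype}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\top}
\def\va{{\bm a}}
\def\vb{{\bm b}}
\def\vs{{\bm s}}
\def\vt{{\bm t}}
\def\vv{{\bm v}}
\def\vw{{\bm w}}
\def\vx{{\bm x}}
\def\vz{{\bm z}}
\def\vlam{{\bm\lambda}}
\def\vmu{{\bm\mu}}
\def\mA{{\bm A}}
\def\mD{{\bm D}}
\def\mI{{\bm I}}
\def\mQ{{\bm Q}}
\def\mT{{\bm T}}
\def\mU{{\bm U}}
\def\mV{{\bm V}}
\def\mW{{\bm W}}
\def\mZ{{\bm Z}}
\def\mSig{{\bm\Sigma}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Representation Cost of Linear Layers via Gram--Schmidt}
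\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Ongie and Willett's characterization of the representation cost of a ReLU network with linear input layers. They showed that weight decay on such a network amounts to a Schatten quasi-norm penalty on a two-layer network, and that at depth $L$ the cost of a univariate function is the $2/L$ power of its two-layer cost. Their argument cites a variational formula for Schatten quasi-norms, which is usually proved through singular value inequalities for products or through optimality conditions. We obtain the formula in a few lines by running Gram--Schmidt through the layers and applying the arithmetic--geometric mean inequality. The univariate theorem needs only the second of these steps. The same tools prove their upper bound on the three-layer cost, with its equality case, at every depth.
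\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in the theory of weight decay is to translate a penalty on parameters into a penalty on functions. The translated penalty is called the \emph{representation cost}. \citet{ongie2022role} computed it for depth-$L$ networks in which $L-1$ linear maps feed a single layer of ReLU units. They found that the linear maps can be merged into one matrix, provided that this matrix is charged by its Schatten quasi-norm of order $2/(L-1)$.

A network attaining this charge can be read off from a singular value decomposition (SVD). The difficulty is to show that no network does better, because the singular values of a product are not determined by those of its factors. This suggests a question: \textbf{Can an arbitrary stack of linear layers be reduced directly to the scalar case?} For layers of width one, the lower bound is just the arithmetic--geometric mean (AM-GM) inequality.

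In this paper, we carry out such a reduction. We feed the right singular vectors of the product into the first layer and orthonormalize after every layer. In the resulting bases all layers are triangular, and the $j$th singular value of the product is \emph{exactly} the product of the $j$th diagonal entries of the layers. AM-GM then finishes the proof.

We take the main result of \citet{ongie2022role} to be the Schatten characterization announced in their introduction (their Lemmas 3.2--3.4). We also prove both statements that they label as theorems: the univariate identity (their Theorem 3.1) and the upper bound relating alignment to sparsity (their Theorem 3.9). We assume nothing about widths or ranks, and the only matrix decompositions we use are the SVD and Gram--Schmidt.

\subsection{Related work}\label{sec:related}

The argument of \citet{ongie2022role} rests on the factorization formula stated below as Lemma~\ref{lem:factor}, which they quote from \citet{srebro2004maximum} for two factors and from \citet{shang2020unified} in general. They reach the univariate theorem through this formula, an optimization over rescalings of units, and a computation for orthogonal units that uses a lemma of \citet{steinberg2005computation}. They remark that a more direct proof of that theorem is possible, but do not give one. Their Theorem 3.9 is stated without proof. \citet{parkinson2023relu} develop the theory further, relating the cost to multi-index models, and again cite the factorization formula.

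The formula also appears in \citet{dai2021representation} and \citet{wang2023parallel}, and is recalled by \citet{ongie2026representation}. We know of three routes to it. \citet{shang2016unified} prove a H\"older inequality for the Schatten quasi-norms of two factors, using Jensen's inequality and a case distinction on the exponents, and then pass to more factors. The recent account of \citet{kamber2026loss} starts from the log-majorization theorem for singular values of a product. The third route, the shortest of the three, shows by compactness that an optimal factorization exists, differentiates to obtain the balance equations $\mW_{i+1}^\T\mW_{i+1}=\mW_i\mW_i^\T$, and then deduces the spectra of the factors from these equations. See \citet{arora2018optimization} for balanced factorizations, and \citet{lindsey2025regularization} for their optimality via the Kempf--Ness theorem. \textit{Our proof needs no matrix H\"older inequality, majorization, existence of a minimizer, or differentiation, and it never computes the singular values of a factor.}

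The triangularization itself is classical. Repeated QR factorization is a standard way to compute Lyapunov exponents \citep{eckmann1985ergodic}, and triangular factors are used to compute the SVD of a long product \citep{stewart1995graded,stewart1997new}. Discarding the off-diagonal part of a triangular form is the idea behind Schur's inequality for eigenvalues. Our contribution is to observe that these devices yield the factorization formula at once; we have not seen this derivation elsewhere. Among the remaining steps, the scalar optimization in \S\ref{app:main} follows \citet{ongie2022role}, and the balancing of individual units in \S\ref{app:ub} follows \citet{neyshabur2015norm} and \citet{savarese2019infinite}. Our treatment of the equality case bounds the cost of a ReLU network by that of an auxiliary linear network, as \citet{jacot2022implicit} does with Jacobians.

\subsection{Notation}

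We write $\|\cdot\|_p$ for the $\ell^p$ norm and $\|\cdot\|_F$ for the Frobenius norm. If $\mW$ has singular values $\sigma_j$, then $\|\mW\|_{\Sc^q}^q=\sum_j\sigma_j^q$ for $q>0$. The $k$th row of $\mW$ is $\vw_k^\T$. The diagonal matrix with diagonal $\va$ is $\mD_\va$. Both the inequality $\vmu>0$ and the ReLU $[t]_+=\max\{t,0\}$ are read coordinate by coordinate.

\section{Definitions}\label{sec:def}

Fix a depth $L\geq2$ and put $q=2/(L-1)$. Let $\Theta_L$ consist of all parameter lists $\theta=(\mW_1,\dots,\mW_{L-1},\va,\vb,c)$ with input dimension $d$ and arbitrary finite widths. The network with parameters $\theta$ and its weight decay penalty are
\[
h^{(L)}_\theta(\vx)=\va^\T[\mW_{L-1}\cdots\mW_1\vx+\vb]_++c,
\qquad
C_L(\theta)=\frac1L\Big(\|\va\|_2^2+\sum_{i=1}^{L-1}\|\mW_i\|_F^2\Big).
\]
The function depends on the linear layers only through their product $\mW\in\R^{K\times d}$, where $K$ is the number of ReLU units. Hence every depth gives the same class of functions, denoted $N_2(\R^d)$. The representation cost of $f\in N_2(\R^d)$ is
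\begin{equation}\label{eq:RL}
R_L(f)=\inf\{C_L(\theta):\theta\in\Theta_L,\ h^{(L)}_\theta=f\}.
\end{equation}

We write $(\mW,\va)\sim f$ if $f(\vx)=\va^\T[\mW\vx+\vb]_++c$ for some $\vb$ and $c$. Since the ReLU is positively homogeneous, this relation is preserved by the \emph{rescaling} $(\mW,\va)\mapsto(\mD_\vmu\mW,\mD_\vmu^{-1}\va)$ for any $\vmu>0$. Following \citet{ongie2022role}, we consider a Schatten penalty and its infimum over rescalings:
\begin{equation}\label{eq:Phi}
E_L(\mW,\va)=\tfrac1L\|\va\|_2^2+\tfrac{L-1}{L}\|\mW\|_{\Sc^q}^q,
\qquad
\Phi_L(\mW,\va)=\inf_{\vmu>0}E_L(\mD_\vmu\mW,\mD_\vmu^{-1}\va).
\end{equation}

\section{Computing the Representation Cost}\label{sec:results}

This section states the results, and Appendix~\ref{app:proofs} proves them in the same order. We begin with the univariate identity, which needs no spectral information.

\begin{theorem}[{\citealp[Theorem 3.1]{ongie2022role}}]\label{thm:univar}
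Every $f\in N_2(\R^1)$ satisfies $R_L(f)=[R_2(f)]^{2/L}$.
\end{theorem}

The reason is that a single chain of width-one layers can carry a scalar input, and by AM-GM such a chain is cheapest when all layers have the same norm. In higher dimensions there is one chain for each singular value, which leads to the factorization formula.

\begin{lemma}\label{lem:factor}
For every real matrix $\mW$ and every integer $\ell\geq1$,
\begin{equation}\label{eq:factor}
\min_{\mW=\mW_\ell\cdots\mW_1}\ \frac1\ell\sum_{i=1}^\ell\|\mW_i\|_F^2=\|\mW\|_{\Sc^{2/\ell}}^{2/\ell},
\end{equation}
where the factors may have any compatible sizes.
\end{lemma}

This is the step that we simplify by Gram--Schmidt (\S\ref{app:factor}). Taking $\ell=L-1$ and optimizing over one scalar gives the main result.

\begin{theorem}[{\citealp[Lemmas 3.2--3.4]{ongie2022role}}]\label{thm:main}
Every $f\in N_2(\R^d)$ satisfies
\begin{equation}\label{eq:main}
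R_L(f)=\inf_{(\mW,\va)\sim f}E_L(\mW,\va)=\inf_{(\mW,\va)\sim f}\Phi_L(\mW,\va).
\end{equation}
Moreover, for all $\mW\in\R^{K\times d}$ and $\va\in\R^K$,
\begin{equation}\label{eq:lambda}
\Phi_L(\mW,\va)=\inf_{\substack{\vlam>0\\ \|\vlam\|_2=1}}\|\mD_\vlam^{-1}\mD_\va\mW\|_{\Sc^q}^{2/L}.
\end{equation}
\end{theorem}

Next, we bound $\Phi_L$ by building one chain for each vector of an orthonormal family. To see when this is optimal, we use Lemma~\ref{lem:factor} with $\ell=L$, counting the outer weights as one more linear layer.

\begin{theorem}\label{thm:ub}
Let $\mW\in\R^{K\times d}$ and $\va\in\R^K$, and let $\vv_1,\dots,\vv_r$ be orthonormal vectors whose span contains every $\vw_k$. Then
\begin{equation}\label{eq:ub}
\Phi_L(\mW,\va)\leq\sum_{j=1}^r\Big(\sum_{k=1}^K|a_k\langle\vw_k,\vv_j\rangle|\Big)^{2/L}.
\end{equation}
Equality holds if each $\vw_k$ is a multiple of one of the $\vv_j$.
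\end{theorem}

For a thin SVD $\mW=\mU\mSig\mV^\T$ we have $\langle\vw_k,\vv_j\rangle=\sigma_ju_{k,j}$, so the case $L=3$ gives Theorem 3.9 of \citet{ongie2022role}. When every row lies in $\{\pm\vv_1,\dots,\pm\vv_r\}$, the equality is their Proposition 3.5. In that case the $\vv_j$ that occur are right singular vectors of $\mW$, which gives the equality clause of their Theorem 3.9. That clause has to be read with this choice of SVD. For example, $\mW=\mI_2$ and $\va=(1,1)^\T$ have $\Phi_3=2$, while singular vectors rotated by $\pi/4$ give the bound $2^{4/3}$.

Finally, \citet{ongie2022role} write \eqref{eq:RL} and \eqref{eq:main} with minima, taking attainment for granted. For completeness we justify this as well. None of the preceding results depends on it.

\begin{proposition}\label{prop:attain}
The infima in \eqref{eq:RL} and \eqref{eq:main} are attained.
\end{proposition}

\section{Discussion}

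The proof explains where the Schatten quasi-norm comes from. Every stack of linear layers, whether optimal or not, contains one scalar chain for each nonzero singular value of its product. In suitable orthonormal bases these chains occupy different matrix entries, so their costs add. A chain of length $\ell$ with product $\sigma$ costs at least $\ell\sigma^{2/\ell}$, and all other entries can only increase the total. For $L\geq3$ the exponent $2/L$ in Theorem~\ref{thm:ub} is less than one, so units that share a chain cost less than the same units placed on orthogonal chains. This is the preference for alignment described by \citet{ongie2022role}. We have not revisited their dual formula for $\Phi_3$ or their analysis of particular interpolation problems.

\appendix

\section{Proofs of Results in Section 3}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:univar}}

For $d=1$ the inner weight matrix is a vector $\vw$. Put $P=\inf_{(\vw,\va)\sim f}\|\va\|_2\|\vw\|_2$. It suffices to show that $R_L(f)=P^{2/L}$ for all $L\geq2$, since the case $L=2$ identifies $P$ with $R_2(f)$.

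If $\theta\in\Theta_L$ represents $f$, then AM-GM and submultiplicativity of the Frobenius norm give
\[
C_L(\theta)^{L/2}\geq\|\va\|_2\prod_{i=1}^{L-1}\|\mW_i\|_F\geq\|\va\|_2\,\|\mW_{L-1}\cdots\mW_1\|_F\geq P.
\]
Conversely, let $(\vw,\va)\sim f$ and $t=(\|\va\|_2\|\vw\|_2)^{1/L}$. If $t=0$, then $f$ is constant and $R_L(f)=0$. Otherwise, rescale all units by a common factor so that $\|\va\|_2=t$ and $\|\vw\|_2=t^{L-1}$. Let the first $L-2$ layers be the scalar $t$, and let $\mW_{L-1}=t^{2-L}\vw$. Every layer has norm $t$, so $R_L(f)\leq t^2$. Taking the infimum gives $R_L(f)\leq P^{2/L}$. \qed

\subsection{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

We use Gram--Schmidt in its matrix form, the QR factorization: a matrix with independent columns can be written in exactly one way as $\mQ\mT$, where $\mQ$ has orthonormal columns and $\mT$ is square and upper triangular with positive diagonal.

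The cases $\mW=\bm0$ and $\ell=1$ are trivial. Otherwise, let $\mW=\mU\mSig\mV^\T$ be a thin SVD, with $\mSig=\diag(\sigma_1,\dots,\sigma_r)$ and all $\sigma_j>0$. The $\ell$ factors $\mU\mSig^{1/\ell},\mSig^{1/\ell},\dots,\mSig^{1/\ell},\mSig^{1/\ell}\mV^\T$ attain the value in \eqref{eq:factor}.

Now take any factorization $\mW=\mW_\ell\cdots\mW_1$. Starting from $\mQ_0=\mV$, form the QR factorizations
\[
\mW_i\mQ_{i-1}=\mQ_i\mT_i,\qquad i=1,\dots,\ell.
\]
At each step the $r$ columns are independent, because $\mW_\ell\cdots\mW_{i+1}(\mW_i\mQ_{i-1})\mT_{i-1}\cdots\mT_1=\mW\mV$ has rank $r$. At the end we have
\[
\mU\mSig=\mW\mV=\mQ_\ell\,(\mT_\ell\cdots\mT_1),
\]
so $\mSig=\mT_\ell\cdots\mT_1$ by uniqueness. Diagonals of upper triangular matrices multiply, hence $\sigma_j=\prod_i(\mT_i)_{jj}$. Since $\|\mW_i\|_F\geq\|\mW_i\mQ_{i-1}\|_F=\|\mT_i\|_F$, AM-GM gives
\[
\frac1\ell\sum_{i=1}^\ell\|\mW_i\|_F^2\ \geq\ \sum_{j=1}^r\frac1\ell\sum_{i=1}^\ell(\mT_i)_{jj}^2\ \geq\ \sum_{j=1}^r\sigma_j^{2/\ell},
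\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:factor}, $E_L(\mW,\va)$ is the least value of $C_L$ among networks with outer weights $\va$ whose linear layers multiply to $\mW$. This is the first equality in \eqref{eq:main}. The second holds because rescaling preserves the relation $(\mW,\va)\sim f$.

For \eqref{eq:lambda}, suppose first that all $a_k\neq0$. As $t>0$ and the unit vector $\vlam>0$ vary, the substitution $\mu_k=|a_k|/(t\lambda_k)$ runs through all $\vmu>0$. Put $N=\|\mD_\vlam^{-1}\mD_\va\mW\|_{\Sc^q}$. Changing the signs of rows does not affect singular values, so by AM-GM
\[
E_L(\mD_\vmu\mW,\mD_\vmu^{-1}\va)=\tfrac1L\,t^2+\tfrac{L-1}{L}\,(N/t)^{2/(L-1)}\geq N^{2/L}.
\]
Equality holds at $t=N^{1/L}$, or in the limit $t\to0$ if $N=0$. Taking the infimum over $\vlam$ gives \eqref{eq:lambda}.

It remains to allow zero outer weights. If $\va=\bm0$, both sides vanish. Otherwise, we check that deleting a unit with $a_k=0$ changes neither side. On the left, deleting a row cannot increase $\|\cdot\|_{\Sc^q}$, since we may delete that row from $\mW_\ell$ in \eqref{eq:factor}; and letting $\mu_k\to0$ recovers the value after deletion. On the right, row $k$ of $\mD_\va\mW$ is zero. Deleting it and renormalizing $\vlam$ multiplies $N$ by $(1-\lambda_k^2)^{1/2}$, which is at most $1$ and tends to $1$ as $\lambda_k\to0$. \qed

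\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Put $s_j=\sum_k|a_k\langle\vw_k,\vv_j\rangle|$. As just shown, zero rows of $\mD_\va\mW$ do not affect the right side of \eqref{eq:lambda}. We may therefore delete all units with $a_k\vw_k=\bm0$; if none remain, both sides of \eqref{eq:ub} are zero. We may then discard each $\vv_j$ with $s_j=0$, since it is orthogonal to all remaining rows. Let $\mV=[\vv_1\cdots\vv_r]$. By Lemma~\ref{lem:factor}, $\Phi_L(\mW,\va)$ is the infimum of $C_L$ over networks satisfying
\begin{equation}\label{eq:adm}
\mW_{L-1}\cdots\mW_1=\mD_\vmu\mW,\quad\text{with outer weights }\mD_\vmu^{-1}\va,\quad\text{for some }\vmu>0.
\end{equation}

For the upper bound, set $t_j=s_j^{1/L}$, $\mZ=\mW\mV\mD_\vt^{2-L}$ and $\mu_k^2=|a_k|/\|\vz_k\|_2$. Then $\mD_\vmu\mW=(\mD_\vmu\mZ)\mD_\vt^{L-2}\mV^\T$. Take as linear layers $\mD_\vmu\mZ$ and $L-2$ copies of $\mD_\vt$, and absorb $\mV^\T$ into the adjacent factor, which leaves that factor's Frobenius norm unchanged. This network satisfies \eqref{eq:adm}, and
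\[
L\,C_L=(L-2)\|\vt\|_2^2+2\sum_k|a_k|\,\|\vz_k\|_2.
\]
Since $\|\vz_k\|_2\leq\|\vz_k\|_1$ and $\sum_k|a_k|\,\|\vz_k\|_1=\sum_js_jt_j^{2-L}=\|\vt\|_2^2$, we get $C_L\leq\|\vt\|_2^2=\sum_js_j^{2/L}$.

For the equality case, suppose $\vw_k=\gamma_k\vv_{j(k)}$ for every $k$, and take any network satisfying \eqref{eq:adm}. Let $\mA\in\R^{r\times K}$ have the entry $\sign(\gamma_k)|a_k|/\mu_k$ in position $(j(k),k)$ for each $k$, and zeros elsewhere. Then
\[
\|\mA\|_F=\|\mD_\vmu^{-1}\va\|_2
\qquad\text{and}\qquad
\mA\mW_{L-1}\cdots\mW_1=\mD_\vs\mV^\T.
\]
The last matrix has singular values $s_1,\dots,s_r$, so Lemma~\ref{lem:factor} with $\ell=L$ gives $C_L\geq\sum_js_j^{2/L}$. \qed

\subsection{Proof of Proposition~\ref{prop:attain}}

Choose hyperplanes $H_1,\dots,H_n$ outside of which $f$ is differentiable. Take any $\theta\in\Theta_L$ representing $f$. Let $\vz_k^\T$ be the rows of $\mW_{L-1}$ and $\vw_k^\T$ the rows of the product $\mW$. Absorb the units with $a_k\vw_k=\bm0$ into $c$. Each remaining unit bends along the hyperplane $\vw_k^\T\vx+b_k=0$.

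Let $J$ index the units whose hyperplane is not among the $H_i$, and write $[t]_+=(t+|t|)/2$. For each hyperplane arising from $J$, the absolute value terms of its units cancel, because $f$ and all other units are differentiable at a generic point of it. So the units in $J$ sum to $\frac12\sum_{k\in J}a_k(\vw_k^\T\vx+b_k)$. After adjusting $c$, replace them by two units with rows $\pm\frac12\sum_{k\in J}a_k\vz_k^\T$, outer weights $\pm1$ and zero biases. Among the other units, merge those having the same active half-space and the same sign of $a_k$ into one unit with row $\sum|a_k|\vz_k^\T$, bias $\sum|a_k|b_k$, and that sign as its outer weight.

Neither operation increases $\sum_k|a_k|\|\vz_k\|_2$. Hence, after dropping zero units and rescaling so that $|a_k|=\|\vz_k\|_2$, the cost is at most $C_L(\theta)$. There are now at most $4n+2$ units, and the optimal factorization in \S\ref{app:factor} makes all other widths at most $d$. Each bias satisfies $b_k=0$ or $|b_k|=\dist(\bm0,H_i)\|\vw_k\|_2$ for some $i$, and $c=f(\bm0)-\va^\T[\vb]_+$. Padding with zeros, we can therefore choose a minimizing sequence that is bounded in a fixed finite-dimensional space. Any limit point $\theta$ represents $f$ and attains \eqref{eq:RL}. Its pair $(\mW,\va)$ attains both infima in \eqref{eq:main}, since $R_L(f)\leq\Phi_L(\mW,\va)\leq E_L(\mW,\va)\leq C_L(\theta)$. \qed

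\end{document}
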